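# The Optimal Size of Exact Semidefinite Programs for Super-Resolution of Separated Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu=\sum_{\tau\in S}\alpha_\tau\delta_\tau$ be a complex measure on the circle with at most $s$ atoms, separated by at least $\gamma/n$ for a large constant $\gamma$. Total variation minimization recovers $\mu$ from its Fourier coefficients of order at most $n$, through a semidefinite program of size about $n^2$. Here size means the sum of the squares of the block orders. We determine how far this program can be compressed. Among all semidefinite relaxations of the total variation, with any block structure, the smallest one that is exact at every such measure has size $\min(s^2,n\sqrt s)$, up to a power of $\log n$. When the number of atoms is unrestricted, the optimal size is $n^{3/2}$ up to constants. It is attained by an explicit program with $O(\sqrt n)$ blocks of order $O(\sqrt n)$. The construction places a compressed sum-of-squares constraint on each arc of a partition of the circle. The lower bound concerns exact relaxations, and it assumes no Toeplitz or sum-of-squares structure.

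## 1 Introduction

We consider the recovery of a complex atomic measure $\mu=\sum_{\tau\in S}\alpha_\tau\delta_\tau$ on $\mathbb T=\mathbb R/\mathbb Z$ from its low frequencies. Write $z=e^{2\pi i\theta}$, $\mathcal P_n=\operatorname{span}\{z^\ell:|\ell|\le n\}$ and $\nu(p)=\int p\,d\nu$. We identify the data $y=\mathcal F_n\mu$ with the linear functional $p\mapsto\mu(p)$ on $\mathcal P_n$. The total variation program and its dual read

$$\|y\|_{\mathcal A}=\min\{\|\nu\|_{\rm TV}:\mathcal F_n\nu=y\}=\max\{\operatorname{Re}y(\eta):\eta\in\mathcal P_n,\ \|\eta\|_\infty\le1\}.\tag{1.1}$$

For large $n$, the minimizer is $\mu$ as soon as the atoms are $2/n$-separated [2]. The Fejér–Riesz theorem turns (1.1) into a semidefinite program with one block of order $2n+2$, however few atoms there are. Cosse [5] asked whether this cost is necessary and proposed a route towards a block of order about $|S|$. We study the question over all semidefinite formulations at once.

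A *relaxation* is a program

$$\operatorname{val}(y)=\inf\{t:\ \exists w,\ \ L_0(t,y,w)=0,\ \ L_i(t,y,w)\succeq0\ \ (1\le i\le M)\}\tag{1.2}$$

in which $(t,y)=(\|\nu\|_{\rm TV},\mathcal F_n\nu)$ is feasible for every finitely supported $\nu$. The vector $w$ is real and of any finite length. The maps $L_i$ are real-affine, and for $i\ge1$ the *block* $L_i$ is Hermitian of order $k_i$. The *size* of the relaxation is $\sum_i k_i^2$, the number of real variables in its cone. Linear equations are not counted. The Toeplitz program for (1.1) has this form, and so do its subsampled and compressed versions [19, 10, 5].

A relaxation is *exact at* $\mu$ if $\operatorname{val}(\mathcal F_n\mu)=\|\mu\|_{\rm TV}$. It *certifies* $\eta\in\mathcal P_n$ if $\operatorname{Re}y(\eta)\le\operatorname{val}(y)$ for all $y$, which forces $\|\eta\|_\infty\le1$. It *recovers* $\mu$ if it certifies some $\eta$ with

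$$\eta(\tau)=\overline{\operatorname{sign}\alpha_\tau}\quad(\tau\in S),\qquad|\eta|\not\equiv1.$$

Recovery implies exactness. As in [2], the set $\{|\eta|=1\}$ then contains $S$ and has at most $2n$ points, so a Vandermonde system returns $\mu$.

Throughout, $\gamma$ is a fixed, sufficiently large absolute constant, and $n$ is sufficiently large. The letters $c,C$ denote positive absolute constants, and $X\lessapprox Y$ means $X\le Y\log^Cn$. Let $\mathcal M_{n,s}$ be the set of complex measures with at most $s$ atoms, at mutual distances at least $\gamma/n$.

**Theorem 1.** *Let $4\le s\le n/\gamma$.*

1. *Every relaxation that is exact on $\mathcal M_{n,s}$ has size at least $c\min(s^2,n\sqrt s)$.*
2. *There is a relaxation of size $\lessapprox\min(s^2,n\sqrt s)$ that recovers every measure in $\mathcal M_{n,s}$.*

Thus the size $s^2$ aimed at in [5] is optimal, up to logarithms, for $s\le n^{2/3}$. Beyond that point one can do polynomially better by splitting the program into blocks. Even with no bound on the number of atoms, the classical program is too large by a factor $\sqrt n$. In that case our bounds match up to constants.

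**Theorem 2.** *For every integer $k$ with $\log n\le k\le\sqrt n$ there is an explicit relaxation with $O(n^2/k^3)$ blocks of order $O(k)$ and the following properties.*

1. *It recovers every measure whose atoms are $2/n$-separated.*
2. *For every $y$, $(1-e^{-k})\|y\|_{\mathcal A}\le\operatorname{val}(y)\le\|y\|_{\mathcal A}$. Equality holds on the right if the dual in (1.1) has a solution $\eta$ such that every arc of length $k/2n$ contains a point where $|\eta|\le1-e^{-k}$.*

*Conversely, a relaxation that is exact at all $\gamma/n$-separated measures has size at least $cn^{3/2}$. If its blocks have order at most $k$, it has at least $cn^2/k^3$ blocks.*

The choice $k=\lfloor\sqrt n\rfloor$ gives the optimal size $\Theta(n^{3/2})$.

The lower bounds also cover programs that read only part of the data. The programs of Theorem 1 are obtained by the probabilistic method. They depend only on $n$ and $s$, but they choose which coefficients, or combinations of coefficients, to read.

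### 1.1 Related work

Tang, Bhaskar, Shah and Recht [19] reduced the number of samples to $s$ times logarithmic factors, while keeping a program of size $n^2$. Ferreira Da Costa and Dai [10] proposed compressing the matrix inequality as well. As a step towards justifying this, Cosse [5] sought a Gram matrix of maximal rank in the form of a projector plus a small correction. His theorem is conditional on a numerical spectral bound. The idea of a small correction reappears in Section 5. For positive measures, Ferreira Da Costa and Chi [9] proved that one block of order $s+1$ suffices. Their program uses positivity and does not relax the total variation of complex measures.

Our construction combines three known devices: Toeplitz constraints localized on an arc [21], nested arrays [15], and the doubling of frequencies used for sparse sums of squares in [8]. The new point is that their error is bounded by a small multiple of the slack $1-|\eta|$, so that it disappears at the optimum.

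Lower bounds for conic programs go through the factorization theorem of Gouveia, Parrilo and Thomas [12]. Fawzi [7], Averkov [1] and Saunderson [18] showed that cones which are neighborly with respect to arbitrarily large sets require large blocks. Those results do not apply here, because exactness is asked only on separated sets. Fiorini, Kaibel, Pashkovich and Theis [11] proved a quadratic bound for linear lifts of neighborly polytopes. Section 6 uses sums of ranges as in [1] and a hitting argument in the spirit of [11]. It adds a dimension count based on analyticity, which produces the term $n\sqrt s$.

Our bounds concern the size of exact convex formulations. They do not limit approximate formulations, nor the running time of other methods such as [16].

## 2 Proof of Theorems 1 and 2

### 2.1 Ansatz

An arc of length $k/n$ carries $O(k)$ separated atoms, so a block of order $O(k)$ has room for a kernel containing them. Such a block has about $k^2$ entries, and may therefore control about $k^2$ measurements. This suggests one compressed program per arc, with $k\approx\sqrt s$.

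Fix an integer $k$ with $\log n\le k\le\sqrt n$. Put $K=C_1k$, where the absolute integer $C_1$ is chosen in Section 3. Let $W$ and $W^-$ be the spaces of polynomials in $z$ of degree $\le K$ and $<K$. Cut $\mathbb T$ into $\lceil n/k\rceil$ equal closed arcs $I$, with centers $\theta_I$. Their length lies in $[k/2n,k/n]$. The polynomial $\omega_I=\cos2\pi(\theta-\theta_I)-\cos\pi|I|$ is nonnegative exactly on $I$.

A *scheme* consists of a set of shifts $\mathsf G=\{1,2,4,\dots,2^p\}$ and a finite family $\mathcal V$ of finite-dimensional spaces of polynomials in $z$. Each $V\in\mathcal V$ must contain $W$, and $z^gW$ for all $g\in\mathsf G$. Let $\mathcal R_0\subset\mathcal R_1\subset\cdots$ be the smallest subsets of $\bigcup\mathcal V$ such that

- $1\in\mathcal R_0$;
- if $v\in\mathcal R_a$, $g\in\mathsf G$ and $z^gv\in\bigcup\mathcal V$, then $z^gv\in\mathcal R_{a+g}$;
- each $\mathcal R_a\cap V$ is absolutely convex.

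An *admissible product* is a function $v\overline{v'}$ with $v,v'\in\mathcal R_{2n}\cap V$ for some $V\in\mathcal V$. Let $E$ consist of the elements of $\mathcal P_n$ that are linear combinations of admissible products. For $\eta\in E$, let $\Lambda(\eta)$ be the infimum of the $\ell_1$ norms of the coefficients in such combinations.

The unknowns of the *local relaxation* are two linear functionals $u_I,x_I$ for each arc. They are defined on the span of all $v\overline{v'}$ with $v,v'$ in a common $V$, and $u_I$ is real on real functions. The constraints are

$$u_I(|v|^2+|v'|^2)+2\operatorname{Re}x_I(v\overline{v'})\ge0\qquad(v,v'\in V,\ V\in\mathcal V),\tag{2.1}$$

$$u_I\big(\omega_I(|v|^2+|v'|^2)\big)+2\operatorname{Re}x_I(\omega_Iv\overline{v'})\ge0\qquad(v,v'\in W^-),\tag{2.2}$$

$$t=\sum_Iu_I(1),\qquad y(\eta)=\sum_Ix_I(\eta)\quad(\eta\in E).\tag{2.3}$$

Each arc contributes one block of order $2\dim V$ for each $V$, and one block of order $2K$. This is a relaxation: given $\nu$, assign each atom to one arc containing it, call the resulting pieces $\nu_I$, and take $x_I=\nu_I$, $u_I=|\nu_I|$.

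The first lemma, proved in Section 3, describes what this program certifies.

**Lemma 1.** *Let $\eta\in E$ satisfy $\|\eta\|_\infty\le1$, $\Lambda(\eta)\le e^k$, and $\min_I|\eta|\le1-e^{-k}$ for every arc $I$ of the partition. Then the local relaxation certifies $\eta$.*

The next two lemmas, proved in Sections 4 and 5, treat the two ranges of $s$.

**Lemma 2.** *For $n^{2/3}\le s\le n/\gamma$, some local relaxation of size $\lessapprox n\sqrt s$ recovers every measure in $\mathcal M_{n,s}$.*

**Lemma 3.** *For $s\le n^{2/3}$, some relaxation with a single block of order $\lessapprox s$ recovers every measure in $\mathcal M_{n,s}$.*

The lower bound is proved in Section 6.

**Lemma 4.** *Let $s\ge4$, $N=\lfloor n/2\gamma\rfloor$ and $r=\lfloor\min(s,N)/4\rfloor$. Suppose that a relaxation with blocks of order at most $k$, for any $k\ge1$, is exact at every measure in $\mathcal M_{n,s}$ with amplitudes $\pm1$. Then its size is at least*

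$$\tfrac12\min\big\{r^2,\ N\max(\sqrt{2r},\,2r/k)\big\}.$$

### 2.2 From the lemmas to the theorems

Lemmas 2 and 3 give part 2 of Theorem 1. In Lemma 4 we have $N\asymp n$ and $r\asymp s$, which gives part 1. For $s=\lfloor n/\gamma\rfloor$ the same lemma bounds the size from below by $c\max(n^{3/2},n^2/k)$. Since a block contributes at most $k^2$, the converse in Theorem 2 follows.

For the direct part of Theorem 2, let $g$ be the power of two in $[k,2k)$. Take $\mathsf G=\{1,2,4,\dots,g\}$ and

$$V_j=\operatorname{span}\{z^a:0\le a\le K+g\}+\operatorname{span}\{z^{ig}:jk\le i<(j+1)k\},\qquad0\le j\le2n/k^2.$$

This gives $O(n^2/k^3)$ blocks of order $O(k)$.

Every $\ell\in[0,n]$ equals $ig-a$ with $0\le a<g$ and $ig\le2n$. Repeated shifts by $g$ and by $1$ show that $z^{ig},z^a\in\mathcal R_{2n}$, so $z^{\pm\ell}$ are admissible products. Hence $E=\mathcal P_n$, and $\|\eta\|_\infty\le1$ implies $\Lambda(\eta)\le\sqrt{2n+1}\le e^k$.

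For part 2, apply Lemma 1 to a dual solution $\eta$, or to $(1-e^{-k})\eta$. For part 1, apply it to the polynomial of Fact A.1. This is allowed because every arc $I$ contains a point at distance at least $1/n$ from $S$. ∎

## 3 Proof of Lemma 1

Fix a feasible point and an arc $I$, and write $u=u_I$, $x=x_I$. By (2.3), it suffices to prove

$$\operatorname{Re}x(\eta)\le u(1).\tag{3.1}$$

### 3.1 Comparison with a measure

Apply Fact A.3, using (2.1) on $W$ and (2.2). It gives measures $\rho,\xi$ on $I$, with $|\xi|\le\rho$, that agree with $u,x$ on $\mathcal P_K$. Put

$$D=x-\xi,\qquad\|v\|^2=u(|v|^2)+\rho(|v|^2).$$

On each $V\in\mathcal V$, $\|\cdot\|$ is a seminorm, and its value depends only on the function $|v|^2$. By (2.1) and the Cauchy–Schwarz inequality,

$$|D(v\overline{v'})|\le\|v\|\,\|v'\|\quad(v,v'\in V),\qquad D=0\ \text{ on }\mathcal P_K.\tag{3.2}$$

Since $u(1)-\operatorname{Re}\xi(\eta)\ge\rho(1-|\eta|)$, the inequality (3.1) will follow from

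$$|D(\eta)|\le\rho(1-|\eta|).\tag{3.3}$$

### 3.2 Propagation to high frequencies

Let $Q$ be any monic polynomial of degree $K$ whose roots $z_1,\dots,z_K$ lie on the unit circle. We show that every admissible product satisfies

$$|D(v\overline{v'})|\le(C_2n/K)^{2K}\,\|Q\|^2,\tag{3.4}$$

where $C_2$ does not depend on $C_1$. It matters that the bound is quadratic in $\|Q\|$.

For a Laurent polynomial $v$, let $[v]\in W^-$ be its remainder modulo $Q$, and let $\operatorname{top}(v)$ be the coefficient of $z^{K-1}$ in $[v]$. With $\lambda=e^{K/n}$, set

$$|v|_*=\sup_{b\in\mathbb Z}\lambda^{-|b|}\,|\operatorname{top}(z^bv)|.$$

This seminorm depends only on $[v]$, and $|z^gv|_*\le\lambda^{|g|}|v|_*$.

The number $\operatorname{top}(z^b)$ is the divided difference of $z^b$ at the roots of $Q$. In terms of complete symmetric polynomials, it equals $h_{b-K+1}(z_1,\dots,z_K)$ for $b\ge0$. For $b<0$ it is a unimodular multiple of $h_{|b|-1}(\bar z_1,\dots,\bar z_K)$. Counting monomials and using $X^{K-1}/(K-1)!\le e^X$ gives

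$$|\operatorname{top}(z^b)|\le\frac{(|b|+K)^{K-1}}{(K-1)!}\le(n/K)^{K-1}\lambda^{|b|+K}.$$

Since $K\le n$, it follows that

$$|1|_*\le e^K(n/K)^{K-1}.\tag{3.5}$$

Call $v\in\bigcup\mathcal V$ *$(a,m)$-tame* if, for all $w\in W^-$,

$$\begin{aligned}
&\text{(i)}&&|v|_*\le m\lambda^a,\\
&\text{(ii)}&&\|v-[v]\|\le ma\lambda^a\|Q\|,\\
&\text{(iii)}&&|D(v\bar w)|,\ |D(w\bar v)|\le ma^2\lambda^{2a}|w|_*\|Q\|^2.
\end{aligned}$$

Call $g\in\mathsf G$ *good* if $z^gw$ is $(g,|w|_*)$-tame for every $w\in W^-$.

**Claim.** *If $g$ is good, $v$ is $(a,m)$-tame and $z^gv\in V$ for some $V\in\mathcal V$, then $z^gv$ is $(a+g,m)$-tame.*

Property (i) is immediate. Put $r=[v]$, so that $|r|_*\le m\lambda^a$. In the decomposition

$$z^gv-[z^gv]=z^g(v-r)+(z^gr-[z^gr]),$$

both terms lie in $V$, and the first has the same seminorm as $v-r$. The sum has seminorm at most $m(a\lambda^a+g\lambda^{a+g})\|Q\|$, which gives (ii).

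For (iii), put $w'=[z^{-g}w]$. Then $|w'|_*\le\lambda^g|w|_*$ and $[z^gw']=w$. As $g$ is good, $\|w-z^gw'\|\le g\lambda^{2g}|w|_*\|Q\|$. On the circle,

$$z^gv\bar w=z^g(v-r)\,\overline{(w-z^gw')}+z^gr\bar w+v\overline{w'}-r\overline{w'}.$$

Apply $D$. The first term is bounded by (3.2), the second because $g$ is good, and the third because $v$ is tame. The last term vanishes. Hence

$$|D(z^gv\bar w)|\le m\big(ag\lambda^{a+2g}+g^2\lambda^{a+2g}+a^2\lambda^{2a+g}\big)|w|_*\|Q\|^2,$$

which is at most $m(a+g)^2\lambda^{2(a+g)}|w|_*\|Q\|^2$. The conjugate identity gives the same bound for $D(w\overline{z^gv})$. This proves the claim.

The shift $1$ is good, since $zw\in W$ and $zw-[zw]=\operatorname{top}(w)Q$ for $w\in W^-$. If $g$ is good and $2g\in\mathsf G$, the claim with $v=z^gw$ shows that $2g$ is good. So all shifts are good.

The polynomial $1$ is $(0,|1|_*)$-tame. Tameness is preserved by increasing $a$, and by absolutely convex combinations within one $V$. Therefore every element of $\mathcal R_a$ is $(a,|1|_*)$-tame.

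Now let $v,v'\in\mathcal R_{2n}\cap V$ have remainders $r,r'$. Write

$$v\overline{v'}=(v-r)\overline{(v'-r')}+v\overline{r'}+r\overline{v'}-r\overline{r'}.$$

Using (3.2), tameness with $a=2n$, and (3.5), we obtain

$$|D(v\overline{v'})|\le12n^2e^{6K}|1|_*^2\|Q\|^2\le12K^2e^{8K}(n/K)^{2K}\|Q\|^2.$$

This proves (3.4).

### 3.3 Choice of $Q$

Let $f=1-|\eta|^2\in\mathcal P_{2n}$. Then $0\le f\le1$, and $f(\theta_0)\ge e^{-k}$ for some $\theta_0\in I$. The entire function $F(\zeta)=f(\theta_0+k\zeta/n)$ satisfies $|F(\zeta)|\le e^{4\pi k|\zeta|}$. The arc $I$ corresponds to a real segment in $[-1,1]$.

By Jensen's formula on the disc of radius $4$, the zeros $\zeta_1,\dots,\zeta_p$ of $F$ in $|\zeta|<2$ number $p\le(16\pi+1)k/\log2\le74k$. Factor

$$F(\zeta)=F_0(\zeta)\prod_{j\le p}\frac{2(\zeta-\zeta_j)}{4-\bar\zeta_j\zeta}.$$

The function $8\pi k-\log|F_0|$ is harmonic and nonnegative in $|\zeta|<2$, and is at most $(8\pi+1)k$ at the origin. Harnack's inequality gives $|F_0|\ge e^{-Ck}$ on $|\zeta|\le1$. On that disc, the $j$th factor of the product has modulus at least $|\zeta-\zeta_j|/3$.

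Replacing $\zeta_j$ by the nearest point of the segment does not increase its distance to any point of the segment. We thus find $\theta_1,\dots,\theta_p\in I$ with

$$f(\theta)\ge e^{-C_3k}\prod_{j\le p}\frac{n|\theta-\theta_j|}{k}\qquad(\theta\in I),$$

where $C_3$ does not depend on $C_1$.

Take $C_1\ge74$, add arbitrary points $\theta_{p+1},\dots,\theta_K\in I$, and put $Q=\prod_{j\le K}(z-e^{2\pi i\theta_j})$. On $I$, each ratio $n|\theta-\theta_j|/k$ is at most $1$. Hence

$$|Q|^2\le(2\pi k/n)^{2K}e^{C_3k}f\le2(2\pi k/n)^{2K}e^{C_3k}(1-|\eta|)\quad\text{on }I.$$

Also $\|Q\|^2=2\rho(|Q|^2)$, because $|Q|^2\in\mathcal P_K$. With (3.4) and $\Lambda(\eta)\le e^k$, this yields

$$|D(\eta)|\le4e^{(C_3+1)k}\,(2\pi C_2/C_1)^{2C_1k}\,\rho(1-|\eta|).$$

For $C_1$ large the prefactor is at most $1$, which proves (3.3). ∎

## 4 Proof of Lemma 2

Put

$$r=\lceil s\log^3n\rceil,\qquad k=\lceil\sqrt r\,\log^{C_4}n\rceil,\qquad h=\lfloor n/(16\log n)\rfloor,\qquad N=3h,$$

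where $C_4\ge1$ is fixed below. If $k>\sqrt n$, the scheme of Section 2.2 with parameter $\lfloor\sqrt n\rfloor$ already has size $O(n^{3/2})\lessapprox n\sqrt s$. So assume $k\le\sqrt n$. Then $k\le r\le N/2$ and $k^3\ge n\log^4n$.

We construct about $k^2$ admissible products from about $k$ polynomials, and show that their span contains the required dual polynomials. A vector $x\in\mathbb C^N$ is viewed as a measure on the grid $\{j/N\}$, and $z_j=e^{2\pi ij/N}$.

### 4.1 Measurements of product form

Draw two independent subsets of $\{0,\dots,N-1\}$, keeping each element with probability $k/N$. Let $A,B$ be their intersections with $[0,h/2)$. Define the unit vectors

$$\mathbf a_j=|A|^{-1/2}(z_j^a)_{a\in A},\qquad\mathbf b_j=|B|^{-1/2}(z_j^b)_{b\in B}.$$

With positive probability, the following three properties hold. First, $|A|,|B|\asymp k$. Second, every integer has $O(\log n)$ representations as $a+b$. Both follow from Chernoff's bound, as $k^2/N=O(\log n)$. Third, for every set $J$ of grid indices,

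$$\Big\|\sum_{j\in J}\mathbf a_j\mathbf a_j^*\Big\|,\ \Big\|\sum_{j\in J}\mathbf b_j\mathbf b_j^*\Big\|\lessapprox1+|J|/k.\tag{4.1}$$

To obtain (4.1), split $J$ into sets of size at most $ck/\log^4n$ and apply Fact A.4 to the two sets drawn. Passing to $A$ and $B$ costs only a constant factor. Fix such $A,B$.

Next draw $c_1,\dots,c_k$ independently and uniformly from $\{0,\dots,2h-1\}$. Let $\pi_\ell$ be the proportion of triples $(i,a,b)$ with $c_i+a+b=\ell$. It vanishes outside $[0,N)$.

The number of such triples is a sum of $k$ independent terms of size $O(\log n)$. Its mean is at most $k|A||B|/2h$, with equality for $h\le\ell<2h$, and this quantity is at least $c\log^4n$. By Chernoff's bound we can fix the $c_i$ so that

$$\pi_\ell\le C/N\ \text{ for all }\ell,\qquad\pi_\ell\ge c/N\ \text{ for }h\le\ell<2h.\tag{4.2}$$

Finally, for independent random signs $\epsilon=(\epsilon_{ia})$, put

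$$\phi_{ib}=z^{c_i+b}\sum_{a\in A}\epsilon_{ia}z^a\qquad(i\le k,\ b\in B).$$

The vector $(k|A||B|)^{-1/2}\big(x(\phi_{ib})\big)_{i,b}$ equals $\Gamma_x\epsilon$, where

$$\Gamma_x=k^{-1/2}\operatorname{diag}\big(M_1(x),\dots,M_k(x)\big),\qquad M_i(x)=\sum_jx_jz_j^{c_i}\,\mathbf b_j\mathbf a_j^T.$$

By (4.2) and Parseval's identity,

$$\mathbb E\|\Gamma_x\epsilon\|_2^2=\|\Gamma_x\|_F^2=\sum_\ell\pi_\ell|x(z^\ell)|^2\le C\|x\|_2^2.\tag{4.3}$$

### 4.2 Uniform concentration

Let $\mathcal T$ be the set of matrices $\Gamma_x$ with $x$ $2r$-sparse and $\|x\|_2\le1$. We cover $\mathcal T$ in operator norm by a matrix version of Maurey's empirical method.

Fix an integer $1\le m\le r$. Order the entries of $x$ by decreasing modulus. For dyadic $p\le2r$, let $x^{(p)}$ consist of the entries of ranks $p,\dots,2p-1$, so that $\|x^{(p)}\|_\infty\le p^{-1/2}$. Keep the pieces with $p\le m$, and treat those with $p>m$ as follows.

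If $m<k$, discard the piece. By (4.1), the error in each $M_i$ is

$$\lessapprox p^{-1/2}(1+p/k)\le C\sqrt{r/(km)}.\tag{4.4}$$

If $m\ge k$, keep each entry independently with probability $m/p$, and multiply the entries kept by $p/m$. The error in $M_i$ is a sum of independent centered matrices of norm at most $\sqrt p/m\le\sqrt{p/(km)}$. By (4.1), both of its matrix variances are $\lessapprox p/(km)$. By Fact A.6 and Markov's inequality, some outcome keeps at most $2m$ entries and has error $\lessapprox\sqrt{r/(km)}$ for every $i$.

We obtain a vector with $O(m\log n)$ nonzero entries, each of modulus at most $n$. Rounding them to precision $n^{-3}$ causes a negligible error. Thus $\mathcal T$ is covered by $\exp(Cm\log^2n)$ balls of radius $\lessapprox k^{-1}\sqrt{r/m}$.

Discarding all the pieces, as in (4.4) with $m=1$, shows that $\mathcal T$ has radius $\lessapprox\sqrt r/k$. For radii $\varepsilon$ below the one given by $m=r$, (4.3) and a volume estimate give covering numbers at most $(Cn/\varepsilon)^{Cr}$. Summing over dyadic $m$, the entropy integral of $\mathcal T$ is $\lessapprox\sqrt r/k$. The power of the logarithm here does not depend on $C_4$.

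Take $C_4$ large. By Fact A.7 and (4.3), we can fix the signs so that, for all $2r$-sparse $x$,

$$\Big|\|\Gamma_x\epsilon\|_2^2-\sum_\ell\pi_\ell|x(z^\ell)|^2\Big|\le\frac{\|x\|_2^2}{\log n}.$$

Fact A.5(b) and (4.2) then give, for every $x\in\mathbb C^N$,

$$\frac1N\sum_{h\le\ell<2h}|x(z^\ell)|^2\le\frac{\|x\|_2^2}6+\frac{\|x\|_1^2}{r}+C\max_{i,b}|x(\phi_{ib})|^2.\tag{4.5}$$

### 4.3 The dual polynomial

Let $\mathcal H\subset\mathcal P_n$ consist of the functions $z^{(j-1)h}\phi_{ib}$ with $(|j|+2)h\le n$. Take a measure $\nu$ on $\mathbb T$ with $\|\nu\|_{\rm TV}\le1$, and put

$$e_j=\frac1N\sum_{jh\le\ell<(j+1)h}|\nu(z^\ell)|^2\le1,\qquad\beta=C\max_{\phi\in\mathcal H}|\nu(\phi)|^2+\frac{C}{s\log n}.$$

Apply (4.5) to the grid vector that Fact A.5(a) associates with $z^{(j-1)h}\nu$. This gives

$$e_j\le\tfrac16(e_{j-1}+e_j+e_{j+1})+\beta\qquad\text{whenever }(|j|+2)h\le n.$$

Hence $\max_{|j|\le J}e_j\le\frac12\max_{|j|\le J+1}e_j+\beta$ whenever $(J+2)h\le n$. Starting at $J=\lceil n/2h\rceil$, the choice of $h$ allows $\lceil\log_2n\rceil$ iterations. So $e_j\le2\beta+1/n$ for $|j|\le\lceil n/2h\rceil$. Since $s\log n\le n$, summation and homogeneity give, for every measure $\nu$,

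$$\Big(\sum_{|\ell|\le n/2}|\nu(z^\ell)|^2\Big)^{1/2}\le C\sqrt n\Big(\max_{\phi\in\mathcal H}|\nu(\phi)|+\frac{\|\nu\|_{\rm TV}}{\sqrt{s\log n}}\Big).\tag{4.6}$$

Let $\mu\in\mathcal M_{n,s}$ have support $S$. The *jet* of a function $f$ is the list $(f(\tau),f'(\tau)/n)_{\tau\in S}$. By Fact A.2, any jet bounded by $\kappa$ is the jet of some $f\in\mathcal P_{n/2}$ with $\|f\|_\infty\le C\kappa$ and $\|f\|_2\le C\kappa\sqrt{s/n}$. By (4.6), for every $\nu$,

$$|\nu(f)|\le C\kappa\sqrt s\,\max_{\phi\in\mathcal H}|\nu(\phi)|+\frac{C\kappa}{\sqrt{\log n}}\|\nu\|_{\rm TV}.$$

Write $\operatorname{aconv}$ for the absolutely convex hull. The Hahn–Banach theorem in $C(\mathbb T)$ now gives

$$\tilde f\in C\kappa\sqrt s\,\operatorname{aconv}\mathcal H\qquad\text{with}\qquad\|f-\tilde f\|_\infty\le C\kappa/\sqrt{\log n}.$$

As $f-\tilde f\in\mathcal P_n$, Bernstein's inequality bounds its jet by $C\kappa/\sqrt{\log n}$ as well.

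We remove this error by successive corrections, as Candès and Tao do on a grid [4]. Let $f_0$ be the interpolant of the jet $(\overline{\operatorname{sign}\alpha_\tau},0)$, and let $f_{l+1}$ be the interpolant of the jet of $f_l-\tilde f_l$. The series $\eta=\sum_l\tilde f_l$ converges geometrically. Its sum has the same jet as $f_0$, and

$$\eta\in C\sqrt s\,\operatorname{aconv}\mathcal H,\qquad\|\eta-f_0\|_\infty\le C/\sqrt{\log n}.$$

The difference $\eta-f_0$ has double zeros on $S$. Bernstein's inequality for its second derivative gives $|\eta-f_0|\le C(\log n)^{-1/2}\min(1,n^2\operatorname{dist}(\theta,S)^2)$. By the last part of Fact A.2,

$$|\eta(\theta)|\le1-c\min\big(1,n^2\operatorname{dist}(\theta,S)^2\big).\tag{4.7}$$

### 4.4 The scheme

Let $\mathsf G$ consist of the powers of two up to $2n$. For $0\le a\le2n$, the *chain* from $v$ to $z^av$ is the list of $O(\log n)$ polynomials obtained by applying the binary digits of $a$ as successive shifts. Put $v_i=|A|^{-1}\sum_a\epsilon_{ia}z^a$. Let $\mathcal V$ consist of one space $V$, spanned by $W$, the spaces $z^gW$, and the following chains:

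- from $1$ to $z^a$, for $a\in A$;
- from $v_i$ to $z^{n+c_i}v_i$, for $i\le k$;
- from $1$ to $z^{n-(j-1)h-b}$, for $b\in B$ and $(|j|+2)h\le n$.

Then $\dim V=O(k\log^2n)$, so the size is $O(nk\log^4n)\lessapprox n\sqrt s$.

We have $v_i\in\mathcal R_h$, and all the chains lie in $\mathcal R_{2n}$. The identity

$$z^{(j-1)h}\phi_{ib}=|A|\,\big(z^{n+c_i}v_i\big)\,\overline{z^{n-(j-1)h-b}}$$

shows that each element of $\mathcal H$ is $|A|$ times an admissible product. Hence $\eta\in E$ and $\Lambda(\eta)\le Ck\sqrt s\le e^k$. By (4.7) and Lemma 1, the relaxation certifies $\eta$, and so recovers $\mu$. The scheme does not depend on $\mu$. ∎

## 5 Proof of Lemma 3

We construct a polynomial map from $\mathbb T$ to a sphere that sends the atoms to orthonormal vectors.

### 5.1 The program

Put $N=\lfloor n/3\rfloor$, $r=\lceil s\log^2n\rceil$ and $\delta=\log^{-8}n$. Fix a set $A\subset\{0,\dots,N-1\}$, with $s<|A|\lessapprox s$, that satisfies the conclusion of Fact A.4 for sparsity $2r$ and accuracy $\delta$.

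With $p=\lceil C\log^3n\rceil$, also fix $h_1,\dots,h_p\in\{0,\dots,N-1\}$ such that $\kappa(\theta)=p^{-1}\sum_l\cos2\pi h_l\theta$ obeys

$$|\kappa(\theta)|\le\frac1{2N|\theta|}+\frac1{\log n}\qquad(0<|\theta|\le\tfrac12).\tag{5.1}$$

A uniform random choice works, by Hoeffding's inequality on a net of $n^2$ points. Define the unit vectors

$$\psi(\theta)=|A|^{-1/2}(z^a)_{a\in A},\qquad\chi(\theta)=p^{-1/2}(\cos2\pi h_l\theta,\ \sin2\pi h_l\theta)_{l\le p},\qquad\Psi=\psi\otimes\chi.$$

The vector $\chi$ is real, and $\chi(\theta)^T\chi(\theta')=\kappa(\theta-\theta')$.

Let $V$ be the span of the coordinates of $\Psi$. Then $s<\dim V\lessapprox s$, and $v\overline{v'}\in\mathcal P_n$ for $v,v'\in V$. The unknown of the program is a functional $u$ on $\mathcal P_n$, real on real functions, and the constraints are

$$t=u(1),\qquad u(|v|^2+|v'|^2)+2\operatorname{Re}y(v\overline{v'})\ge0\quad(v,v'\in V).\tag{5.2}$$

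Taking $u=|\nu|$ shows that this is a relaxation.

### 5.2 The corrected Gram matrix

Let $\mu\in\mathcal M_{n,s}$ have atoms $\tau_j$. Let $U$ have columns $\psi(\tau_j)$, and put $G=U^*U$. Let $G^0$ be the same Gram matrix with $A$ replaced by $\{0,\dots,N-1\}$. The constants in this subsection do not depend on $\gamma$.

We have $|G^0_{jl}|\le1/(2N|\tau_j-\tau_l|)$ for $j\ne l$. The Montgomery–Vaughan inequality [14] gives $\|G^0-I\|\le n/(\gamma N)$.

Apply Fact A.5(a) to $\sum_jb_j\delta_{\tau_j}$ with $\|b\|_2=1$. The resulting grid vector has $\|x\|_2\le2$ and $\|x\|_1\le C\sqrt r$. By the choice of $A$ and Fact A.5(b), $\|G-G^0\|\le C\delta$. In particular $\|G^{-1}\|\le2$.

Write $\chi_j=\chi(\tau_j)$ and $\kappa_{jl}=\chi_j^T\chi_l$. By (5.1), $|\kappa_{jl}|\le1/2$ for $j\ne l$. Define a Hermitian block matrix $Z$ by $Z_{jj}=0$ and

$$Z_{jl}=\frac{G_{jl}\,\kappa_{jl}}{1-\kappa_{jl}^2}\,\big(\chi_j\chi_l^T-\chi_l\chi_j^T\big)\qquad(j\ne l).$$

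With $P=(G^{-1}U^*)\otimes I$, put $X=I-P^*ZP$.

Each $Z_{jl}$ is antisymmetric, so $\chi(\theta)^TZ_{jl}\chi(\theta)=0$ for all $\theta$. Moreover $P\Psi(\tau_j)=e_j\otimes\chi_j$, and $\chi_j^TZ_{jl}\chi_l=G_{jl}\kappa_{jl}$ for $j\ne l$. Therefore

$$\Psi(\theta)^*X\Psi(\theta)\equiv1,\qquad\Psi(\tau_j)^*X\Psi(\tau_l)=0\quad(j\ne l).\tag{5.3}$$

To see that $X\succ0$, write $Z=Z^0+Z^1$ according to $G=G^0+(G-G^0)$. Row sums, separation and (5.1) give

$$\|Z^0\|\le C\sum_{m\le s}\frac1{\gamma m}\Big(\frac1{\gamma m}+\frac1{\log n}\Big)\le\frac C\gamma.$$

The matrix $G-G^0$ has zero diagonal. So the scalar prefactors in $Z^1$ form the matrix

$$Y=\sum_{m\ge0}(G-G^0)\circ\big(\kappa_{jl}^{2m+1}\big)_{j,l},$$

where $\circ$ is the entrywise product. Each second factor is positive semidefinite with unit diagonal, so each term has norm at most $C\delta$. By row sums, the $m$th term also has norm at most $2s4^{-m}$. Hence $\|Y\|\le C\delta\log n$.

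Fixing a pair of coordinates of $\chi$ extracts from $Z^1$ a matrix $D_1YD_2-D_2YD_1$, where $D_1,D_2$ are diagonal contractions. There are $4p^2$ pairs, so $\|Z^1\|\le8p^2\|Y\|=O(1/\log n)$. For $\gamma$ and $n$ large we get $\|Z\|\le1/4$. Since $\|P\|^2\le2$, it follows that $X\succeq I/2$.

### 5.3 The dual polynomial

By (5.3), the vectors $X^{1/2}\Psi(\tau_j)$ are orthonormal. Complete them to an orthonormal basis, and let $q_j(\theta)$ be the coordinates of $X^{1/2}\Psi(\theta)$ in this basis. The $q_j$ span $V$, and

$$\sum_j|q_j|^2\equiv1,\qquad q_j(\tau_l)=\mathbf 1_{j=l}.$$

Set $\eta=\sum_{j\le|S|}\overline{\operatorname{sign}\alpha_{\tau_j}}\,|q_j|^2$. It has the required values on $S$. Since $\dim V>s$, some $q_j$ with $j>|S|$ is nonzero, so $|\eta|\not\equiv1$.

Finally, (5.2) implies $|y(|q_j|^2)|\le u(|q_j|^2)$ for every $j$. Summing gives $\operatorname{Re}y(\eta)\le u(1)$ at every feasible point, so $\eta$ is certified. ∎

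## 6 Proof of Lemma 4

Call the $N$ arcs $[j/N,\ j/N+1/2N]$ *cells*. Points in different cells are $\gamma/n$-separated. A *transversal* is a set of points lying in distinct cells.

### 6.1 Factorization

We first repeat the argument of [12] in our setting. Choose a point in the relative interior of the feasible set of (1.2). The range of $L_i$ at this point contains its range at every feasible point. Restrict each block to this range, and add the equations of the affine hull of the feasible set. The feasible set is unchanged, no block grows, and the program is now strictly feasible.

For each $\theta$, fix a feasible point with $(t,y)=(1,\mathcal F_n\delta_\theta)$. Let $X_i(\theta)\succeq0$ be the value of the $i$th block at that point.

Let $P$ be a transversal with $|P|\le4r$, and let $\tau\in P$. Put $\mu=\sum_{\tau'\in P\setminus\{\tau\}}\delta_{\tau'}-\delta_\tau$. The convex function $\operatorname{val}$ is nowhere $+\infty$, and it is finite at $\mathcal F_n\mu$. So it has a subgradient $\eta\in\mathcal P_n$ there. By exactness,

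$$t\ge\|\mu\|_{\rm TV}+\operatorname{Re}y(\eta)-\operatorname{Re}\mu(\eta)\quad\text{on the feasible set.}$$

Testing with the measures $0$ and $2\mu$ gives $\operatorname{Re}\mu(\eta)=\|\mu\|_{\rm TV}$. Thus $t-\operatorname{Re}y(\eta)$ has minimum $0$ on the feasible set. Testing with $\pm\delta_\theta$ gives $|\operatorname{Re}\eta|\le1$, so $\operatorname{Re}\eta$ equals the amplitudes of $\mu$ on $P$.

By strict feasibility and conic duality, there are $Y_i\succeq0$ with $t-\operatorname{Re}y(\eta)=\sum_i\langle Y_i,L_i\rangle$ on the feasible set. Hence $f=1-\operatorname{Re}\eta\in\mathcal P_n$ satisfies

$$f(\theta)=\sum_i\langle Y_i,X_i(\theta)\rangle,\qquad f(\tau)=2,\qquad f=0\ \text{ on }P\setminus\{\tau\}.\tag{6.1}$$

### 6.2 A dimension count

Say that block $i$ is *live* for $(\theta,S)$ if

$$\operatorname{ran}X_i(\theta)\not\subset\sum_{\tau\in S}\operatorname{ran}X_i(\tau).$$

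We claim that, for every transversal $S$ with $|S|\le2r$, all but at most $2n\,2^M$ points $\theta$ satisfy

$$\sum_{i\text{ live for }(\theta,S)}k_i^2\ge2r.\tag{6.2}$$

Extend $S$ to a transversal $P$ by adding $2r$ new points. Apply (6.1) with $\tau$ equal to each new point in turn. This gives linearly independent polynomials $f_1,\dots,f_{2r}$, with matrices $Y_i^{(1)},\dots,Y_i^{(2r)}$.

All the $f_l$ vanish on $S$. By positivity, $Y_i^{(l)}X_i(\tau)=0$ for every $\tau\in S$. So a block that is not live for $(\theta,S)$ contributes nothing to any $f_l(\theta)$.

Let $\mathcal I$ be a set of blocks with $\sum_{i\in\mathcal I}k_i^2<2r$. Counting real dimensions gives a nonzero $b\in\mathbb R^{2r}$ with $\sum_lb_lY_i^{(l)}=0$ for all $i\in\mathcal I$. The nonzero polynomial $\sum_lb_lf_l\in\mathcal P_n$ vanishes at every $\theta$ whose set of live blocks is $\mathcal I$. There are thus at most $2n$ such points. Summing over $\mathcal I$ proves the claim.

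Now choose one point in each cell, independently and uniformly from a very large finite subset of that cell. By the claim and a union bound, some outcome $\Pi$ has the following property: (6.2) holds for every $\theta\in\Pi$ and every $S\subset\Pi\setminus\{\theta\}$ with $|S|\le2r$.

### 6.3 Counting blocks

For any finite set $P$, block $i$ is live for $(\theta,P\setminus\{\theta\})$ for at most $k_i$ points $\theta\in P$. Indeed, adding the ranges at these points one at a time increases the dimension at every step.

Call block $i$ *private* to $\theta\in\Pi$ if it is live for $(\theta,\Pi\setminus\{\theta\})$. Each block $i$ is then private to at most $k_i$ points.

Let $\Sigma=\sum_ik_i^2$. We may assume $\Sigma\le r^2/2$. Choose a uniform $(r+1)$-subset $P$ of $\Pi$ and a uniform point $\theta\in P$, and put $S_0=P\setminus\{\theta\}$. Block $i$ is live for $(\theta,S_0)$ with probability at most $k_i/(r+1)$. Hence

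$$\mathbb E\sum_{i\text{ live for }(\theta,S_0)}k_i\le\frac{\Sigma}{r+1}\le\frac r2.$$

By Markov's inequality, at least $N/2$ points $\theta\in\Pi$ admit a set $S_0$ for which this sum is at most $r$. Fix such a pair.

If block $i$ is live for $(\theta,S_0)$ but not private to $\theta$, then $\operatorname{ran}X_i(\theta)$ lies in the sum of the ranges at no more than $k_i$ points of $\Pi\setminus\{\theta\}$. Add these points to $S_0$, for every such $i$. The resulting set $S$ has at most $2r$ points, and only private blocks are live for $(\theta,S)$.

By (6.2), the blocks private to $\theta$ satisfy $\sum k_i^2\ge2r$. They therefore satisfy $\sum k_i\ge\max(\sqrt{2r},2r/k)$. Summing over $\theta$ gives

$$\Sigma\ \ge\ \sum_{\theta\in\Pi}\ \sum_{i\text{ private to }\theta}k_i\ \ge\ \frac N2\max\big(\sqrt{2r},\,2r/k\big).\qquad∎$$

## A Auxiliary results

**Fact A.1** (Candès and Fernandez-Granda [2], [3, Lemma 2.4]). *If $S$ is $2/n$-separated and $|\sigma_\tau|=1$, there is $\eta\in\mathcal P_n$ with $\eta(\tau)=\sigma_\tau$ on $S$ and*

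$$|\eta(\theta)|\le1-c\min\big(1,n^2\operatorname{dist}(\theta,S)^2\big).\tag{A.1}$$

**Fact A.2.** *Let $S$ be $\gamma/n$-separated, with $|S|\le s$, and let $|a_\tau|,|b_\tau|\le1$. There is $f\in\mathcal P_{n/2}$ with $f(\tau)=a_\tau$, $f'(\tau)=nb_\tau$, $\|f\|_\infty\le C$ and $\|f\|_2\le C\sqrt{s/n}$. If all $|a_\tau|=1$ and all $b_\tau=0$, then $f$ also satisfies (A.1).*

*Proof.* We use the construction of [2]. Let $J$ be a squared Fejér kernel of degree between $n/4$ and $n/2$, with $J(0)=1$. It satisfies $-J''(0)\asymp n^2$ and, for $|\theta|\le1/2$,

$$0\le J(\theta)\le1-c\min(1,n^2\theta^2),\qquad|J^{(l)}(\theta)|\le Cn^l(1+n|\theta|)^{-4}\quad(l\le3).$$

Put $f=\sum_\tau\big(a'_\tau J(\theta-\tau)+b'_\tau\,nJ'(\theta-\tau)/J''(0)\big)$. The map from $(a',b')$ to $(f(\tau),f'(\tau)/n)_\tau$ is $I+O(\gamma^{-4})$ in the $\ell_\infty$ operator norm. So the interpolation problem has a solution with bounded coefficients. This gives $\|f\|_\infty\le C$ and $\|f\|_1\le Cs/n$, and hence the $L^2$ bound.

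In the last case, $f-a_\tau J(\cdot-\tau)$ has a double zero at $\tau$. On the points whose nearest atom is $\tau$, this function is $O(\gamma^{-4})$ and its second derivative is $O(\gamma^{-4}n^2)$. For large $\gamma$, this proves (A.1). ∎

**Fact A.3.** *Let $u,x$ satisfy (2.2), and (2.1) for $v,v'\in W$. Then there are measures $\rho,\xi$ on $I$, with $|\xi|\le\rho$, that agree with $u,x$ on $\mathcal P_K$.*

*Proof.* Consider a Hermitian matrix polynomial of degree at most $2K$ that is positive semidefinite on $[-t_0,t_0]$. It is a sum of terms $H^*H$ with $\deg H\le K$ and terms $(t_0^2-t^2)H^*H$ with $\deg H<K$. This is [6, Theorem 2.5]; see also the proof of [22, Proposition 3.1].

Substitute $t=\tan\pi(\theta-\theta_I)$ and divide by $(1+t^2)^K$. It follows that every Hermitian $2\times2$ matrix $P$ with entries in $\mathcal P_K$, positive semidefinite on $I$, is a sum of terms $\mathbf v\mathbf v^*$ with $\mathbf v\in W^2$ and terms $\omega_I\mathbf v\mathbf v^*$ with $\mathbf v\in(W^-)^2$.

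So the functional $P\mapsto u(P_{11}+P_{22})+2\operatorname{Re}x(P_{12})$ is nonnegative on these matrices. Its domain contains the identity. By M. Riesz's theorem, it extends to a positive functional on the continuous Hermitian matrix functions on $I$. On matrices with $P_{11}=P_{22}=a$ and $P_{12}=b$, the extension has the form $2\rho(a)+2\operatorname{Re}\xi(b)$. It is nonnegative whenever $a\ge|b|$, which means that $|\xi|\le\rho$. ∎

In the next two facts, $x\in\mathbb C^N$ is viewed as a measure on the grid $\{j/N\}$.

**Fact A.4** (Rudelson and Vershynin [17]). *Let $0<\delta<1$ and $C\delta^{-2}r\log^4N\le k\le N$. Let $A$ contain each element of $\{0,\dots,N-1\}$ independently with probability $k/N$. With probability at least $0.9$, every $r$-sparse $x$ satisfies*

$$\Big|\frac1{|A|}\sum_{a\in A}|x(z^a)|^2-\|x\|_2^2\Big|\le\delta\|x\|_2^2.$$

**Fact A.5.**

*(a) For every measure $\nu$ on $\mathbb T$ there is $x\in\mathbb C^N$ with $x(z^\ell)=\nu(z^\ell)$ for $0\le\ell<N$. It satisfies $\|x\|_2^2=N^{-1}\sum_{0\le\ell<N}|\nu(z^\ell)|^2$ and $\|x\|_1\le C\log N\,\|\nu\|_{\rm TV}$.*

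*(b) If $H$ is Hermitian and $|x^*Hx|\le\delta\|x\|_2^2$ for all $2r$-sparse $x$, then $|x^*Hx|\le\delta(\|x\|_2+\|x\|_1/\sqrt r)^2$ for all $x$.*

*Proof.* For (a), invert the discrete Fourier transform. When $\nu=\delta_\theta$, one gets $|x_j|\le\min(1,1/(2N|\theta-j/N|))$, and the general bound follows by integration.

For (b), split $x$ into pieces $x^{(l)}$ of $r$ entries, in order of decreasing modulus. Then $\sum_l\|x^{(l)}\|_2\le\|x\|_2+\|x\|_1/\sqrt r$. Each principal submatrix of $H$ of order at most $2r$ has norm at most $\delta$. Applying this to every pair of pieces gives the claim. ∎

**Fact A.6** (matrix Bernstein inequality [20]). *Let $Z_j$ be independent centered matrices with at most $n$ rows and columns. Suppose that $\|Z_j\|\le b$, and that $\sum_j\mathbb EZ_jZ_j^*$ and $\sum_j\mathbb EZ_j^*Z_j$ have norm at most $v$. Then $\|\sum_jZ_j\|\le C(\sqrt{v\log n}+b\log n)$ with probability at least $1-n^{-2}$.*

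**Fact A.7** (Krahmer, Mendelson and Rauhut [13, Theorem 1.4 and (2.1)]). *Let $\mathcal T=-\mathcal T$ be a set of complex matrices of Frobenius norm at most $d$. Let $\mathcal E=\int_0^\infty\sqrt{\log\mathcal N(\mathcal T,\varepsilon)}\,d\varepsilon$ be its entropy integral, with covering numbers taken in operator norm. For a vector $\epsilon$ of independent random signs,*

$$\mathbb E\sup_{\Gamma\in\mathcal T}\big|\,\|\Gamma\epsilon\|_2^2-\|\Gamma\|_F^2\,\big|\le C(d\,\mathcal E+\mathcal E^2).$$
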